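\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{maintheorem}[theorem]{Main Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1|#2\rangle}
\newcommand{\op}[2]{|#1\rangle\langle#2|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\pauli}{\vec\sigma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\BC}{BC}
\DeclareMathOperator{\dist}{dist}

\title{Fewer Rounds of Single-Qubit Measurements\\Suffice to Certify Any Quantum State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

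\begin{abstract}
State certification asks whether a state produced in the lab is close to a known pure $n$-qubit target. Gupta, He, and O'Donnell certify every target from $O(n/\epsilon)$ copies, using up to $n$ adaptive rounds of single-qubit measurements on each copy. They ask whether fewer rounds suffice. We show that for $n^{5/6}\le R\le n$, every target can be certified with $R$ rounds and $2^{O(n/R)}\,n/\epsilon$ copies. In particular, any constant fraction of the rounds suffices for $O(n/\epsilon)$ copies, and $n/\log n$ rounds suffice for polynomially many.

We also show that the exponent is optimal: some targets require $2^{\Omega(n/R)}/\epsilon$ copies for $\sqrt n\le R\le cn/\log n$. Hence the number of rounds needed to certify all states from polynomially many copies is $\Theta(n/\log n)$.
\end{abstract}

\section{Introduction}

\emph{Quantum state certification} is the problem of checking that a device produces the state it is meant to produce. We are given a classical description of a pure $n$-qubit target $\ket\psi$ and copies of an unknown state $\rho$. We must \textsc{Accept} if the fidelity $\bra\psi\rho\ket\psi$ is very close to $1$, and \textsc{Reject} if it is at most $1-\epsilon$.

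Projecting onto $\ket\psi$ solves this with $O(1/\epsilon)$ copies, but that measurement may be as complex as the device under test. This has led to the study of tests that measure each qubit separately. Huang, Preskill, and Soleimanifar~\cite{HPS} gave such a test for almost all targets. Later work reduced the number of copies for almost all targets to a constant independent of $n$~\cite{CLSW,CLS,Du}. Tests for arbitrary targets were given by Li and Zhu~\cite{LZ} and by Gupta, He, and O'Donnell~\cite{GHO}. The main theorem of~\cite{GHO} uses $O(n\epsilon^{-1}\log(1/\delta))$ copies for failure probability $\delta$, and it accepts states of infidelity up to $\epsilon/2n$.

The price of handling all targets is adaptivity. The test of~\cite{GHO} chooses each basis after seeing the previous outcome, so one copy may need $n$ rounds of feed-forward while its unmeasured qubits wait. The same paper proves that exponentially many copies are needed if all but a small fraction of the qubits are measured nonadaptively, and it asks whether the $n$ rounds can be reduced. To our knowledge, no test for all targets with $o(n)$ rounds and polynomially many copies was known, and no lower bound excluded a constant number of rounds.

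We answer this question. In one \emph{round}, the algorithm picks a set of unmeasured qubits and a basis for each, as a function of the earlier rounds, and measures them simultaneously.

\begin{maintheorem}\label{thm:main}
There are constants $C,n_0$ such that the following holds. Let $n\ge n_0$ and $n^{5/6}\le R\le n$, and put $\gamma=2^{-Cn/R}/n$. For every pure $n$-qubit state $\ket\psi$ and all $0<\epsilon,\delta<1$, there is an algorithm that uses $O(\gamma^{-1}\epsilon^{-1}\log(2/\delta))$ copies of $\rho$, makes at most $R$ rounds of single-qubit projective measurements on each copy, and outputs:
\begin{itemize}
\item \textsc{Accept} with probability at least $1-\delta$ if $\bra\psi\rho\ket\psi\ge1-\gamma\epsilon/2$;
\item \textsc{Reject} with probability at least $1-\delta$ if $\bra\psi\rho\ket\psi\le1-\epsilon$.
\end{itemize}
\end{maintheorem}

For any fixed $\beta>0$, taking $R=\beta n$ gives the copy complexity and tolerance of~\cite{GHO} up to constant factors. Taking $R=Cn/(\beta\log_2n)$ gives $O(n^{1+\beta}/\epsilon)$ copies at constant confidence, with only $O(n/\log n)$ rounds. Theorem~\ref{thm:main} follows by repeating the next test independently and applying a Chernoff bound.

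\begin{theorem}\label{thm:one}
In the setting of Theorem~\ref{thm:main}, there is an $R$-round test on \emph{one} copy of $\rho$ that outputs:
\begin{itemize}
\item \textsc{Accept} with probability at least $\bra\psi\rho\ket\psi$;
\item \textsc{Reject} with probability at least $\gamma\,(1-\bra\psi\rho\ket\psi)$.
\end{itemize}
\end{theorem}

These theorems bound copies and rounds. The test is selected by a minimax argument, and we do not claim the linear classical running time of~\cite{GHO} for it. Section~\ref{sec:eff} shows that $n/2+2$ rounds are possible while keeping every guarantee of~\cite{GHO}, including the running time.

The factor $2^{O(n/R)}$ cannot be avoided, even with two-sided error, general single-qubit POVMs, and adaptivity across copies.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that for every large $n$, some pure $n$-qubit state $\ket\psi$ has the following property. Let $\sqrt n\le R\le cn/\log n$ and $0<\epsilon\le1$. Suppose an algorithm makes at most $R$ rounds of single-qubit POVMs on each copy. Suppose it accepts $\ket\psi$, and rejects every state of fidelity at most $1-\epsilon$, each with probability at least $2/3$. Then it uses at least $2^{cn/R}/\epsilon$ copies.
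\end{theorem}

Thus for $n^{5/6}\le R\le cn/\log n$ the worst-case copy complexity is $2^{\Theta(n/R)}/\epsilon$. Polynomially many copies suffice for all targets exactly when $R=\Omega(n/\log n)$. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}.

\paragraph{Related ideas.}
Three ideas come from~\cite{GHO}: reducing to a subtest on two branches, measuring along an axis orthogonal to two Bloch vectors, and hiding the relative phase of a superposition for the lower bound. Our last few qubits are handled by the protocol of Walgate, Short, Hardy, and Vedral~\cite{WSHV}.

The use of a random order, and the exponent $n/R$, were suggested by the pinning lemma~\cite{Mon,RT} and its applications to parallel sampling~\cite{AGR,LaZ,CCL}. Those results control an average under one probability distribution. We need to control an exponentially small overlap of two signed measures, and we use a mean-field variational potential instead.

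Our hard instance is modelled on a high-temperature spin glass, and it is made pure by a typicality argument in the spirit of~\cite{PSW}. A recent preprint~\cite{FF} proves exponential separations between numbers of feed-forward rounds for a different task, the discrimination of two separable mixed states.

\paragraph{Future directions.}
Can Theorem~\ref{thm:main} be achieved in polynomial time in the oracle model of~\cite{GHO}? Does the same tradeoff hold for $R<n^{5/6}$? Can $o(n)$ rounds be combined with $O(n/\epsilon)$ copies?

\section{The Algorithm}

This section proves Theorem~\ref{thm:one}. Throughout, $n$ exceeds a suitable absolute constant and $k$ is an integer with $2^{12}\le k\le n^{1/5}$.

\subsection{Strategies}

An \emph{effect} is an operator $T$ with $0\preceq T\preceq I$. Measuring a qubit \emph{along} a unit vector $u\in\mathbb R^3$ means using the projectors $(I\pm u\cdot\pauli)/2$, where $\pauli$ is the vector of Pauli matrices.

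\begin{definition}
A \emph{strategy} $\cS$ is a deterministic procedure that measures all qubits of one copy in rounds. A \emph{partial} strategy may leave some qubits unmeasured. The outcomes of a strategy form an orthonormal basis of product vectors $\ket\ell$. Given a target $\psi$, put
\[
\Pi_\cS=\sum_{\ell:\ \ip\ell\psi=0}\op\ell\ell .
\]
\end{definition}

\begin{lemma}[\cite{WSHV}]\label{lem:walgate}
For any vectors $\psi,\eta$ on $q\ge1$ qubits, some $q$-round strategy has $\bra\eta\Pi_\cS\ket\eta\ge\dist(\eta,\mathbb C\psi)^2$.
\end{lemma}
\begin{proof}
Since $\Pi_\cS\psi=0$, we may assume $\eta\perp\psi$. Measure the first qubit along an axis orthogonal to the real and imaginary parts of $\bra\psi\pauli_1\ket\eta\in\mathbb C^3$. After either outcome, the projected vectors are still orthogonal. Repeating this gives $\ip\psi\ell\ip\ell\eta=0$ for every outcome $\ell$, so $\Pi_\cS\eta=\eta$.
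\end{proof}

\subsection{Our Algorithm and Its Key Subtest}\label{sec:alg}

The algorithm is specified by a distribution $\mathcal D_\psi$ over strategies, which we construct below.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
\textsc{Certify}$(\rho,\psi)$
\begin{enumerate}
\item Sample a strategy $\cS$ from $\mathcal D_\psi$.
\item Measure $\rho$ using $\cS$, obtaining $\ell$.
\item Output \textsc{Reject} if $\ip\ell\psi=0$, and \textsc{Accept} otherwise.
\end{enumerate}}}
\end{center}

Since $\Pi_\cS\preceq I-\op\psi\psi$, the acceptance probability is at least the fidelity. The rejection bound rests on the following subtest.

\begin{theorem}\label{thm:subtest}
Let $\psi=\alpha_0\ket0\ket{U^0}+\alpha_1\ket1\ket{U^1}$ be a state of at most $n$ qubits, where $U^0,U^1$ are unit vectors and $\alpha_0,\alpha_1>0$. Put $v=\alpha_1\ket0\ket{U^0}-\alpha_0\ket1\ket{U^1}$. For every vector $\eta$ with $\ip v\eta=1$ and $\|\eta\|^2\le2n$, some strategy with at most $402n/k$ rounds satisfies
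\[
\bra\eta\Pi_\cS\ket\eta\ge e^{-12k}/8 .
\]
\end{theorem}

We prove this in Sections~\ref{sec:subtest} and~\ref{sec:overlap}. First we deduce Theorem~\ref{thm:one} from it.

For a binary string $x$, let $\psi_x=(\op xx\otimes I)\psi$. When $|x|<n$ and $\psi_x\ne0$, define a subspace $W_x$ as follows. If $\psi_{x0}$ and $\psi_{x1}$ are both nonzero, call $x$ \emph{branching}, and let $W_x$ be the line in their span orthogonal to $\psi_x$. If $\psi_{xb}=0$, let $W_x$ consist of all vectors beginning with $\ket{xb}$. Let $Q_x$ project onto $W_x$, and put $Q_x=0$ if $\psi_x=0$.

If $\psi_x\ne0$, let $K_x$ be the space of vectors beginning with $\ket x$ and orthogonal to $\psi_x$. For $|x|<n$ it is the orthogonal sum of $W_x$ and the spaces $K_{xb}$ with $\psi_{xb}\neq0$. For $|x|=n$ it is zero. Hence
\begin{equation}\label{eq:decomp}
I-\op\psi\psi=\sum_{j=0}^{n-1}\ \sum_{|x|=j}Q_x .
\end{equation}

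\begin{proposition}\label{prop:each}
For every mixed state $\chi$ supported on $\psi^\perp$, some strategy with at most $403n/k$ rounds satisfies $\Tr(\Pi_\cS\chi)\ge e^{-12k}/(16n)$.
\end{proposition}
\begin{proof}
Put $d_x=\Tr(Q_x\chi)$. By~\eqref{eq:decomp}, there is a $j$ with $\sum_{|x|=j}d_x\ge1/n$. In the first round, measure the first $j$ qubits in the computational basis, and let $\chi_x=\bra x\chi\ket x$. Call $x$ \emph{heavy} if $d_x>\Tr(\chi_x)/2n$. The heavy strings satisfy $\sum d_x\ge1/2n$.

Unless $x$ is heavy and branching, finish in the computational basis. A heavy nonbranching $x$ then contributes at least $d_x$ to the rejection probability.

If $x$ is heavy and branching, write the conditional target as in Theorem~\ref{thm:subtest}, so that $d_x=\bra v\chi_x\ket v$. Put $\eta=\chi_xv/d_x$. Then $\ip v\eta=1$, and Cauchy--Schwarz gives $d_x\op\eta\eta\preceq\chi_x$. Taking traces gives $\|\eta\|^2\le2n$. By Theorem~\ref{thm:subtest}, we can finish so that $x$ contributes at least $d_xe^{-12k}/8$.
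\end{proof}

Take $k=\max\{2^{12},\lceil403n/R\rceil\}$. Then $k=O(n/R)$, and $k\le n^{1/5}$ for large $n$. Apply the minimax theorem to $\Tr(M\chi)$, where $\chi$ ranges over states on $\psi^\perp$ and $M$ ranges over the closed convex hull of the $\Pi_\cS$ with at most $R$ rounds. By Proposition~\ref{prop:each}, some $M$ has all eigenvalues on $\psi^\perp$ at least $e^{-12k}/(16n)$. Approximating $M$ by a finite mixture gives a distribution $\mathcal D_\psi$ with
\[
\E_{\cS\sim\mathcal D_\psi}\,\Pi_\cS\ \succeq\ \frac{e^{-12k}}{32n}\,(I-\op\psi\psi).
\]
This proves Theorem~\ref{thm:one}.

\subsection{Analysis of the Subtest (Proof of Theorem~\ref{thm:subtest})}\label{sec:subtest}

The main step is to measure most of the qubits in few rounds while keeping two signed measures overlapping. Put $s_0=\lceil n/k\rceil$.

\begin{theorem}\label{thm:overlap}
Let $G^0,G^1$ be Hermitian operators on $n'\le n$ qubits, each with trace $1$ and trace norm at most $n$. There is a partial strategy with at most $400n/k+3$ rounds that always leaves at most $s_0$ qubits unmeasured and has the following property. For each outcome $x$ there are effects $T^0_x,T^1_x$ on the unmeasured qubits such that
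\[
t^b_x:=\Tr\bigl(\bra xG^b\ket x\,T^b_x\bigr)\ge0\quad(b=0,1),
\qquad
\sum_x\sqrt{t^0_xt^1_x}\ \ge\ e^{-6k}/2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:subtest}]
Write $\eta=\ket0\eta^0+\ket1\eta^1$. The numbers $\alpha_1\ip{U^0}{\eta^0}$ and $\alpha_0\ip{U^1}{\eta^1}$ have difference $1$. Let $c$ be their average, so $|c|\le\|\eta\|$. Put
\[
\xi^0=\alpha_1\eta^0-cU^0,\qquad \xi^1=\alpha_0\eta^1-cU^1,\qquad
G^b=(-1)^b\bigl(\op{\xi^b}{U^b}+\op{U^b}{\xi^b}\bigr).
\]
Then $\Tr G^b=1$ and $\|G^b\|_1\le4\|\eta\|\le n$. Run the partial strategy of Theorem~\ref{thm:overlap} on all qubits except the first. In this proof, a subscript $x$ denotes the unnormalized vector left after outcome $x$.

After outcome $x$, finish with Lemma~\ref{lem:walgate}. This takes at most $s_0+1$ more rounds, so the total is at most $402n/k$. It gives $\bra\eta\Pi_\cS\ket\eta\ge\sum_x\lambda_x^2$, where $\lambda_x=\dist(\eta_x,\mathbb C\psi_x)$.

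Fix $x$, and let $z$ satisfy $\|\eta_x-z\psi_x\|=\lambda_x$. Put $z'=z\alpha_0\alpha_1-c$ and $\zeta^b=\xi^b_x-z'U^b_x$. The vectors $\zeta^0,\zeta^1$ are the two components of $\eta_x-z\psi_x$, multiplied by $\alpha_1$ and $\alpha_0$ respectively. So $\|\zeta^0\|^2+\|\zeta^1\|^2\le\lambda_x^2$. With $w_b=\bra{U^b_x}T^b_x\ket{U^b_x}$, we have
\[
t^b_x=2(-1)^b\bigl(\operatorname{Re}\bra{U^b_x}T^b_x\ket{\zeta^b}+w_b\operatorname{Re}z'\bigr).
\]
The terms involving $z'$ cancel in $w_1t^0_x+w_0t^1_x$. Since $\|T^b_xU^b_x\|^2\le w_b$,
\[
2\sqrt{w_0w_1t^0_xt^1_x}\le w_1t^0_x+w_0t^1_x
\le2w_1\sqrt{w_0}\,\|\zeta^0\|+2w_0\sqrt{w_1}\,\|\zeta^1\|
\le2\sqrt{w_0w_1(w_0+w_1)}\;\lambda_x .
\]
If $w_b=0$ then $t^b_x=0$. So in every case $t^0_xt^1_x\le(\|U^0_x\|^2+\|U^1_x\|^2)\lambda_x^2$. By Cauchy--Schwarz,
\[
\sum_x\lambda_x^2\ge\frac12\Bigl(\sum_x\sqrt{t^0_xt^1_x}\Bigr)^2\ge e^{-12k}/8 .\qedhere
\]
\end{proof}

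\subsection{Preserving the Overlap (Proof of Theorem~\ref{thm:overlap})}\label{sec:overlap}

We store predictions of each qubit's two Bloch vectors, and measure a random qubit along an axis orthogonal to both predictions. At random times we refresh the predictions, which starts a new round. Inaccurate predictions make a measurement lose overlap. We will define a potential for which they also make a refresh gain a proportional amount.

Assume $n'>s_0$, since otherwise we can measure nothing and take $T^b=I$. For $s_0\le s\le n$, set
\[
L=60k,\qquad\kappa=\frac1{4L^2},\qquad\tau_s=\frac k{\sqrt{ns}},\qquad p_s=\frac{32}{s\tau_s}.
\]
Our assumptions on $n$ and $k$ give
\begin{equation}\label{eq:params}
s\tau_s\le k,\qquad p_s\le32/\sqrt k\le1/2,\qquad\tau_s\le k^{3/2}/n\le8\kappa\le10^{-3}.
\end{equation}

\paragraph{The potential.}
A \emph{configuration} consists of:
\begin{itemize}
\item $s$ unmeasured qubits, split into an \emph{active} set $N$ and $r=s-|N|$ \emph{reserved} qubits;
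\item Hermitian operators $G^0,G^1$ on $N$;
\item vectors $a^b_j\in\mathbb R^3$ with $|a^b_j|\le2\tau$, for $j\in N$ and $b\in\{0,1\}$, where $\tau=\tau_s$.
\end{itemize}
The predictions are the vectors $a^b_j/\tau$. Define
\[
M^b_j=I+a^b_j\cdot\pauli,\qquad E^b_j=M^b_j\exp\Bigl(-\frac{|a^b_j|^2}{2\tau}-3\tau\Bigr).
\]
Each $E^b_j$ is a positive definite effect. A \emph{selection} is a set $B\subseteq N$ with effects $T^0,T^1$ on $B$ such that
\[
t^b:=\Tr\Bigl(G^b\bigl(T^b\otimes\textstyle\bigotimes_{j\in N\setminus B}E^b_j\bigr)\Bigr)\ge0\qquad(b=0,1).
\]
For $B=\emptyset$, effects are numbers in $[0,1]$. The \emph{value} of the selection is $e^{-\kappa|B|}\sqrt{t^0t^1}$. Let $V$ be the largest value of a selection, and define the potential
\[
\Psi=e^{-3s\tau_s-\kappa r/2}\,V .
\]

Suppose $V>0$, and fix an optimal selection. Put $E^b=\bigotimes_{j\in N\setminus B}E^b_j$ and
\[
\widehat G^b=\frac1{t^b}\,(E^b)^{1/2}\,\Tr_B\bigl(G^b(T^b\otimes I)\bigr)\,(E^b)^{1/2}.
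\]
This is a Hermitian operator of trace $1$ on $N\setminus B$. The purpose of the selection is to make its small marginals almost positive.

\begin{lemma}\label{lem:stable}
If $B'\subseteq N\setminus B$ and $|B'|\le L$, the negative part of the marginal $\widehat G^b_{B'}$ has trace at most $1/L$.
\end{lemma}
\begin{proof}
Take $b=0$, and let $P$ project onto the positive eigenspace of $\widehat G^0_{B'}$. Write $E^b_{B'}=\bigotimes_{j\in B'}E^b_j$. Consider the selection on $B\cup B'$ with effects $T^0\otimes(E^0_{B'})^{1/2}P(E^0_{B'})^{1/2}$ and $T^1\otimes E^1_{B'}$. It multiplies $t^0$ by $\Tr(P\widehat G^0_{B'})$ and leaves $t^1$ unchanged. Optimality gives $\Tr(P\widehat G^0_{B'})\le e^{2\kappa L}\le1+1/L$. The case $b=1$ is symmetric.
\end{proof}

For $j\in N\setminus B$, put $H^b_j=(M^b_j)^{-1/2}\widehat G^b_j(M^b_j)^{-1/2}$ and $m^b_j=\Tr(H^b_j\pauli)\in\mathbb R^3$. Since $\Tr(H^b_jM^b_j)=1$, Lemma~\ref{lem:stable} gives
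\begin{equation}\label{eq:m}
\Tr H^b_j=1-a^b_j\cdot m^b_j,\qquad|m^b_j|\le\|H^b_j\|_1\le\frac{1+2/L}{1-2\tau}\le1.1 .
\end{equation}
The prediction errors are
\[
\Delta^b_j=m^b_j-a^b_j/\tau,\qquad D=\sum_b\sum_{j\in N\setminus B}|\Delta^b_j|^2 .
\]

\paragraph{The two moves.}
All ties are broken by fixed rules.
\begin{itemize}
\item \textsc{Measure}. Choose $j\in N$ uniformly, and a unit vector $u$ orthogonal to $a^0_j$ and $a^1_j$. Draw a uniform sign $x$. Replace each $G^b$ by $\Tr_j(G^b(I+x\,u\cdot\pauli_j))$, remove $j$ from $N$, and decrease $s$ by one.
\item \textsc{Refresh}. If $V=0$, do nothing. Otherwise reserve the qubits of $B$: replace each $G^b$ by $\Tr_B(G^b(T^b\otimes I))$ and $N$ by $N\setminus B$. Then add $\delta^b_j:=\tau\Delta^b_j/2$ to each $a^b_j$.
\end{itemize}
Both moves preserve $|a^b_j|\le2\tau$. For the first, $\tau_s$ increases as $s$ decreases. For the second, the new vector is the midpoint of $a^b_j$ and $\tau m^b_j$. Write $\Psi'$ for the potential after a move.

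\begin{lemma}\label{lem:measure}
If $V>0$, then \textsc{Measure} gives $\E\,\Psi'\ge\Psi\,\bigl(1-(|B|+2D)/|N|\bigr)$.
\end{lemma}
\begin{proof}
For $j\in B$ we use only $\Psi'\ge0$. Fix $j\notin B$. Keep the same $B,T^0,T^1$, and for the moment keep $\tau$ unchanged. Then $t^b$ is multiplied by
\[
\exp\bigl(|a^b_j|^2/2\tau+3\tau\bigr)\,(\Tr H^b_j)\,(1+x\beta_b),
\qquad\text{where}\quad\beta_b=\frac{u\cdot m^b_j}{\Tr H^b_j}=\frac{u\cdot\Delta^b_j}{\Tr H^b_j}.
\]
By~\eqref{eq:m}, $\Tr H^b_j\ge1-2.2\tau\ge e^{-3\tau}$. So the first two factors have product at least $1$, and $\beta_b^2\le2|\Delta^b_j|^2$.

For $y,z\ge0$ we have $\sqrt{yz}\ge\frac{y+z}2-(y-1)^2-(z-1)^2$. Hence, if $|\beta_0|,|\beta_1|\le1$, the expected value of the selection is at least $V(1-\beta_0^2-\beta_1^2)$. If some $|\beta_b|>1$, this bound on the new optimum is trivial.

Now change $\tau_s$ to $\tau_{s-1}$. This multiplies each of at most $s-1$ operators $E^b_i$ by a scalar that is at least $e^{-3(\tau_{s-1}-\tau_s)}$. The inequality $4s(s-1)\le(2s-1)^2$ is equivalent to
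\[
(s-1)(\tau_{s-1}-\tau_s)\le s\tau_s-(s-1)\tau_{s-1},
\]
so the increase of the prefactor $e^{-3s\tau_s}$ covers this loss. Averaging over $j$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:refresh}
If $V>0$, then \textsc{Refresh} gives $\Psi'\ge\Psi\exp(\kappa|B|/2+\tau D/8)$.
\end{lemma}
\begin{proof}
After $B$ is reserved, a selection on $B'$ corresponds to an old selection on $B\cup B'$. Therefore the empty selection with $T^0=T^1=1$ is now optimal, and it has the same operators $\widehat G^b$. So $V$ is multiplied by $e^{\kappa|B|}$ and $\Psi$ by $e^{\kappa|B|/2}$.

Let $F(\theta)$ be the value of $\log V$ after this reservation, with vectors $a^b_j+\theta\delta^b_j$ for $0\le\theta\le1$. It remains to show $F(1)\ge F(0)+\tau D/8$. The function $F$ is finite, since selecting all of $N$ and the positive eigenspaces of the $G^b$ gives a positive value independent of $\theta$. It is continuous, since $V$ is a maximum over a compact set.

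\emph{Derivatives.} Fix $\theta$ and a selection $(B_\theta,T^0,T^1)$ that is optimal at $\theta$. We differentiate $\log t^b$ with this selection held fixed. Drop the superscript $b$, evaluate $a_j,M_j,m_j,\widehat G$ at $\theta$, and let sums range over $N\setminus B_\theta$. Put
\[
X_j=M_j^{-1/2}(\delta_j\cdot\pauli)M_j^{-1/2},\qquad\mu_j=\Tr(\widehat GX_j)=\delta_j\cdot m_j,\qquad Y_j=X_j-\mu_jI .
\]
By~\eqref{eq:m}, $|\mu_j|\le1.1|\delta_j|$ and $\|Y_j\|^2\le5|\delta_j|^2$. For small $h$,
\[
\frac{t(\theta+h)}{t(\theta)}=\Tr\Bigl(\widehat G\bigotimes_j(I+hX_j)\Bigr)\exp\Bigl(-\sum_j\frac{2h\,a_j\cdot\delta_j+h^2|\delta_j|^2}{2\tau}\Bigr).
\]
Consequently
\begin{equation}\label{eq:derivs}
(\log t)'=\sum_j\delta_j\cdot\Bigl(m_j-\frac{a_j}\tau\Bigr),\qquad
(\log t)''=\sum_{i\ne j}\Tr(\widehat GY_iY_j)-\sum_j\mu_j^2-\frac1\tau\sum_j|\delta_j|^2 .
\end{equation}

\emph{The covariance term.} Let $q=|N\setminus B_\theta|$. The sum over $i\ne j$ is empty unless $q\ge2$. In that case let $B'$ be a uniformly random subset of $N\setminus B_\theta$ of size $\ell=\min(q,L)$. The operator $(\sum_{j\in B'}Y_j)^2$ is positive semidefinite and has norm at most $L\sum_{j\in B'}\|Y_j\|^2$. By Lemma~\ref{lem:stable}, its trace against $\widehat G$ is at least $-\sum_{j\in B'}\|Y_j\|^2$. The same lemma gives $\Tr(\widehat GY_j^2)\le2\|Y_j\|^2$. Hence
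\[
\sum_{i\ne j\in B'}\Tr(\widehat GY_iY_j)\ge-3\sum_{j\in B'}\|Y_j\|^2 .
\]
Averaging over $B'$ gives
\[
\sum_{i\ne j}\Tr(\widehat GY_iY_j)\ge-3\,\frac{q-1}{\ell-1}\sum_j\|Y_j\|^2\ge-15\Bigl(1+\frac{2s}L\Bigr)\sum_j|\delta_j|^2 .
\]
By~\eqref{eq:params}, $17+30s/L\le1/\tau$. Thus~\eqref{eq:derivs} gives $(\log t)''\ge-\frac2\tau\sum_j|\delta_j|^2$.

\emph{Convexity.} Let $\varphi_\theta$ be the logarithm of the value of our fixed selection, as a function of the parameter. It is smooth near $\theta$, lies below $F$, and equals $F$ at $\theta$. Averaging the last bound over $b$ gives $\varphi_\theta''(\theta)\ge-\tau D/4$.

For any $\epsilon'>0$, the function $F(\theta)+(\tau D/8+\epsilon')\theta^2$ minus an affine function therefore has no interior local maximum. Indeed, such a point would also be a local maximum with $\varphi_\theta$ in place of $F$, where the second derivative is positive. It follows that $F(\theta)+\tau D\theta^2/8$ is convex.

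At $\theta=0$ use the empty selection. Then~\eqref{eq:derivs} gives $\varphi_0'(0)=\frac12\sum_{b,j}\delta^b_j\cdot\Delta^b_j=\tau D/4$. By convexity, $F(1)+\tau D/8\ge F(0)+\tau D/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
Start with $s=n'$, all qubits active, and all $a^b_j=0$. The empty selection shows that $\Psi\ge e^{-6n'\tau_{n'}}\ge e^{-6k}$. At each step, perform \textsc{Refresh} with probability $p_s$ and \textsc{Measure} otherwise. Stop with \emph{success} when $s=s_0$. Stop with \emph{failure} when $r>s_0/2$, or when the number of refreshes reaches $400n/k$. The number of steps is bounded.

Before stopping, $|N|\ge s/2$. If $V>0$, Lemmas~\ref{lem:measure} and~\ref{lem:refresh} and~\eqref{eq:params} give
\[
\frac{\E\,\Psi'}{\Psi}\ge1+|B|\Bigl(\frac{p_s\kappa}2-\frac2s\Bigr)+D\Bigl(\frac{p_s\tau_s}8-\frac4s\Bigr)\ge1 .
\]
If $V=0$, then $\E\,\Psi'\ge\Psi$ trivially. So the final potential has expectation at least $e^{-6k}$.

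\emph{Failure contributes little.} Draw in advance the number $f_s$ of refreshes to be made at each level $s$. These are independent, with $\Pr[f_s\ge y]=p_s^y$. We have $\E(3/2)^{f_s}\le1+2p_s$ and $\sum_sp_s\le64n/k$. Hence
\[
\Pr\Bigl[\sum_sf_s\ge400n/k\Bigr]\le e^{128n/k}(2/3)^{400n/k}\le e^{-n/k}.
\]
Put $Z=\sqrt{\|G^0\|_1\|G^1\|_1}$. A refresh does not increase either trace norm, and a measurement does not increase either one in expectation. So, conditionally on all the $f_s$, the process $Z$ is a supermartingale starting at most at $n$. Since $\Psi\le e^{-\kappa r/2}Z$, failure contributes at most
\[
ne^{-\kappa s_0/4}+ne^{-n/k}\le e^{-6k}/2
\]
to the expected final potential. Here we used $\kappa s_0=\Omega(n/k^3)=\Omega(n^{2/5})$ and $k\le n^{1/5}$.

\emph{The process is a partial strategy.} Between two refreshes, the vectors $a^b_j$ do not change, and $N$ loses only the measured qubits. The length of this stretch is fixed by the $f_s$. We can therefore draw all its qubits and fix their axes at its start. Each stretch is then one round, and its signs are the measurement outcomes. On failure, measure all remaining qubits in one more round and set $T^b_x=0$. There are at most $400n/k+3$ rounds.

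On success, let $T^b_x$ be the tensor product of the effects applied to the reserved qubits, the effect $T^b$ of a final optimal selection, and the remaining $E^b_j$. Fix the random choices other than the signs. A successful outcome $x$ has probability $2^{-(n'-s_0)}$ in the process. Each \textsc{Measure} used twice the projector, so the final potential is at most $2^{n'-s_0}\sqrt{t^0_xt^1_x}$. Thus $\sum_x\sqrt{t^0_xt^1_x}\ge e^{-6k}/2$ on average over the remaining random choices, and hence for some fixed choice of them.
\end{proof}

\subsection{Access Model and Computational Efficiency}\label{sec:eff}

The strategy in Theorem~\ref{thm:subtest} depends on $\eta$, which is why we needed the minimax theorem. For a smaller saving in rounds, there is a direct construction. We use the oracle of~\cite{GHO}, which returns $\bra\psi P\ket\psi$ for any tensor product $P$ of single-qubit projectors and identities. Arithmetic has unit cost.

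\begin{proposition}
For all $n$, the conclusions of Theorems~\ref{thm:main} and~\ref{thm:one} hold with $\gamma=1/n$, at most $n/2+2$ rounds, and $O(n)$ time and oracle queries per copy.
\end{proposition}
\begin{proof}
Choose $j\in\{0,\dots,n-1\}$ uniformly and measure the first $j$ qubits in the computational basis, obtaining $x$. If $x$ is not branching, finish in the computational basis. Otherwise write the conditional target and the vector $v$ as in Theorem~\ref{thm:subtest}.

Measure the qubits of $U^0,U^1$ two at a time. The difference of their current conditional two-qubit marginals has the form
\[
y\cdot\pauli\otimes I+I\otimes y'\cdot\pauli+\sum_{a,b}A_{ab}\,\sigma_a\otimes\sigma_b .
\]
Choose a first axis $u\perp y$, and then a second axis orthogonal to both $y'$ and $A^{\mathsf T}u$. Each of the four outcomes has the same probability under the two states. A single leftover qubit is handled with $u$ alone.

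Thus $|\ip\ell{U^0}|=|\ip\ell{U^1}|$ for every outcome $\ell$. The vectors that the target and $v$ leave on qubit $j+1$ are therefore orthogonal. Measure that qubit in a basis containing its conditional target state, and reject every outcome that is impossible under $\psi$. The rejection projector dominates $\sum_{|x|=j}Q_x$, so~\eqref{eq:decomp} gives $\gamma=1/n$. Each conditional marginal is determined by $O(1)$ queries.
\end{proof}

\section{Lower Bound}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. We construct two states that differ through correlations of order $1/\sqrt n$ between pairs of qubits. A round on $k$ qubits cannot avoid revealing about $k^2/n$ information on which state is present. Over $\Omega(n/k)$ rounds, this destroys the relative phase in a superposition of the two.

For distributions $P,Q$, let $\BC(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. This quantity does not decrease when outcomes are merged. We bound it using the following standard inequality.

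\begin{claim}\label{clm:hell}
If $\E_Qf=0$, then $(\E_Pf)^2\le4\,(1-\BC(P,Q))\,(\E_Pf^2+\E_Qf^2)$.
\end{claim}
\begin{proof}
Apply Cauchy--Schwarz to $\sum f\,(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$.
\end{proof}

In this section strategies may use single-qubit POVMs with finitely many outcomes. Refining a POVM only helps the algorithm, so we assume its effects have rank one. It is then given by a distribution $\nu$ of mean zero on the unit sphere of $\mathbb R^3$, with effects $\nu(v)(I+v\cdot\pauli)$. We also assume every qubit is measured, since omitted qubits can be added to the last round.

\subsection{The Hard-to-Certify State}

Let $J$ be a symmetric $3n\times3n$ matrix of $3\times3$ blocks $J_{ij}$, with $J_{ii}=0$ and all other entries $\pm1$. If the signs above the diagonal are independent and uniform, then $\|J\|\le C_0\sqrt n$ with probability $1-o(1)$, for an absolute constant $C_0\ge1$~\cite[Cor.~4.4.8]{Ver}. We will fix such a $J$ in Lemma~\ref{lem:J}.

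\begin{definition}
Let $g=(g_1,\dots,g_n)\in(\mathbb R^3)^n$ be a centered Gaussian vector with covariance $\Sigma=I+J/(8C_0\sqrt n)$. For $y\in\mathbb R^3$, put $m(y)=\frac1{100}(\tanh y_1,\tanh y_2,\tanh y_3)$. Define
\[
\rho^0=I/2^n,\qquad\rho^1=\E_g\bigotimes_{j=1}^n\frac{I+m(g_j)\cdot\pauli}2 .
\]
\end{definition}

\begin{lemma}\label{lem:pure}
For large $n$, there are pure states $U^0,U^1$ whose marginals satisfy $U^b_S\preceq2\rho^b_S$ whenever $|S|\le n/10$.
\end{lemma}
\begin{proof}
Let $\rho$ be either state. It is a mixture of products with Bloch vectors of length at most $0.02$. So $\|\rho\|\le0.51^n$ and $\rho_S\succeq0.49^{|S|}I$. Write $\rho=\sum_i\lambda_i\op ii$ in an eigenbasis, and put $U=\sum_i\omega_i\sqrt{\lambda_i}\ket i$ with independent uniform complex phases $\omega_i$.

For a Pauli string $P$, the variable $\bra UP\ket U$ has mean $\Tr(\rho P)$ and variance $\sum_{i\ne j}\lambda_i\lambda_j|P_{ij}|^2\le\|\rho\|$. Hence $\E\|U_S-\rho_S\|_F^2\le2^{|S|}0.51^n$. For $|S|=\lfloor n/10\rfloor$, Markov's inequality gives
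\[
\Pr\bigl[\|U_S-\rho_S\|_F>0.49^{|S|}\bigr]\le(2/0.49^2)^{n/10}\,0.51^n\le0.64^n .
\]
There are at most $1.39^n$ such sets, so some $U$ satisfies $U_S\preceq2\rho_S$ for all of them. Smaller sets follow by partial trace.
\end{proof}

Choose the global phase of $U^1$ so that $\omega:=\ip{U^0}{U^1}\ge0$. The target will be $\psi_+$, where
\[
\psi_\pm=\frac{U^0\pm U^1}{\sqrt{2\pm2\omega}} .
\]
We will see that $\omega$ is small, so these are well-defined orthogonal states.

\subsection{The Two-Qubit Correlations}

Suppose a strategy applied to $\rho^1$ has obtained outcomes $v_l$ on the qubits $l\in S$. The posterior expectation of a function of $g$ is
\[
\E_S[F]=\frac{\E[F\Lambda]}{\E[\Lambda]},\qquad\Lambda=\prod_{l\in S}\bigl(1+v_l\cdot m(g_l)\bigr).
\]
The Hessian of $\log\Lambda$ has norm at most $0.02$, and $\Sigma^{-1}\succeq\frac23I$. So the negative log-density of the posterior has Hessian at least $I/2$. The Poincar\'e and concentration inequalities for strongly log-concave measures~\cite[Chs.~4--5]{BGL} give
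\begin{equation}\label{eq:logconcave}
\Var_SF\le2\,\E_S|\nabla F|^2,\qquad
\Pr\nolimits_S[F\le\E_SF-t]\le e^{-t^2/4}\quad\text{for $1$-Lipschitz $F$ and $t\ge0$}.
\end{equation}

Next let a set $A$ of new qubits be measured simultaneously with POVMs $\nu_i$. The matrix $\E_{\nu_i}[vv^{\mathsf T}]$ has trace $1$. Let the \emph{probe} $e_i$ be a unit top eigenvector of it, with eigenvalue $\kappa_i\in[1/3,1]$. Define
\begin{equation}\label{eq:c}
c_{ij}=\E_S\bigl[(e_i\cdot m(g_i))(e_j\cdot m(g_j))\bigr].
\end{equation}

\begin{lemma}\label{lem:block}
Let $P^0,P^1$ be the conditional distributions of the outcomes on $A$ under $\rho^0,\rho^1$. Then
\[
1-\BC(P^0,P^1)\ge\frac1{36}\min\Bigl\{1,\ \frac1{81}\sum_{i<j\in A}c_{ij}^2\Bigr\}.
\]
\end{lemma}
\begin{proof}
Put $x_i=e_i\cdot v_i\in[-1,1]$. Under $P^0$ these are independent with mean zero. Under $P^1$, given $g$, they are independent with means $y_i=\kappa_i\,e_i\cdot m(g_i)$, and $|\nabla y_i|\le0.01$. Below, $\E$ and $\Var$ refer to $P^1$. By~\eqref{eq:logconcave} and the law of total variance, $x$ has covariance at most $2I$.

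If $\mu=\E x$ has $|\mu|\ge1$, apply Claim~\ref{clm:hell} to $f=\mu\cdot x$. This gives $1-\BC\ge|\mu|^4/(4(3|\mu|^2+|\mu|^4))\ge1/16$.

Otherwise $\E[xx^{\mathsf T}]\preceq3I$. Let $W$ be the symmetric matrix with zero diagonal and $W_{ij}=\E[x_ix_j]=\kappa_i\kappa_jc_{ij}$. Put
\[
Z=\sum_{i<j}W_{ij}^2\ge\frac1{81}\sum_{i<j}c_{ij}^2,\qquad f=\sum_{i<j}W_{ij}x_ix_j .
\]
Then $\E_{P^0}f=0$, $\E_{P^0}f^2\le Z$, and $\E f=Z$. The Efron--Stein inequality gives $\E\Var(f\mid g)\le\E|Wx|^2\le6Z$. By~\eqref{eq:logconcave} and Jensen's inequality,
\[
\Var(\E[f\mid g])\le2\cdot10^{-4}\,\E|Wy|^2\le2\cdot10^{-4}\,\E|Wx|^2\le Z .
\]
Claim~\ref{clm:hell} now gives $1-\BC\ge Z/(4(8+Z))\ge\min\{1,Z\}/36$.
\end{proof}

We must show that no choice of qubits and measurements can keep these correlations small. For an integer $k$, put $q=\lfloor n/20k\rfloor$. A \emph{$k$-record} is a sequence of distinct qubits, each labelled with two unit vectors $v_l,e_l$. In it, $q$ disjoint runs of $k$ consecutive entries are marked as \emph{blocks}.

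For a block $A$, let $S$ be the set of qubits preceding it, and define $c_{ij}$ by~\eqref{eq:c}. Put $K=20000$. Call $A$ \emph{calm} if at least $k/2$ of its qubits satisfy $\E_S|g_i|^2\le K$.

\begin{lemma}\label{lem:J}
There are constants $C_1,c_1>0$ such that, for large $n$, some $J$ with $\|J\|\le C_0\sqrt n$ has the following property. For every $C_1\log n\le k\le\sqrt n$ and every $k$-record, fewer than $q/4$ blocks are calm and satisfy $\sum_{i<j\in A}c_{ij}^2<c_1k^2/n$.
\end{lemma}
\begin{proof}
Choose $J$ at random, and first fix a record. For a block $A$, condition on all entries of $J$ on $S\cup A$ except the matrices $J_{ij}$ with $i,j\in A$. Call $i\in A$ \emph{eligible} if the principal submatrix of $J$ on $S\cup\{i\}$ has norm at most $C_0\sqrt n$, and $\E_S|g_i|^2\le2K$. A Gaussian marginal depends only on the corresponding submatrix of the covariance. So eligibility is determined by the conditioning.

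Let $i,j$ be eligible. For any $J_{ij}$ with entries in $[-1,1]$, the submatrix of $J$ on $S\cup\{i,j\}$ has norm at most $3C_0\sqrt n+3\le4C_0\sqrt n$. Thus $c_{ij}$ is well defined, and under our conditioning it is a function of $J_{ij}$ alone.

Pick coordinates $a,b$ with $|e_{ia}|,|e_{jb}|\ge1/\sqrt3$. We use the Gaussian identity $\partial\,\E F/\partial\Sigma_{\alpha\beta}=\E\,\partial_\alpha\partial_\beta F$ for a symmetric change of an off-diagonal entry, valid for smooth bounded $F$ with bounded first and second derivatives~\cite{Pri}. Since $\E\Lambda$ does not depend on $J_{ij}$,
\[
\frac{\partial c_{ij}}{\partial(J_{ij})_{ab}}=\frac{e_{ia}e_{jb}}{8\cdot10^4\,C_0\sqrt n}\;\E_S\bigl[\tanh'(g_{ia})\tanh'(g_{jb})\bigr].
\]
By Markov's inequality, $|g_i|^2$ and $|g_j|^2$ are both at most $8K$ with posterior probability at least $1/2$, whatever the value of $J_{ij}$. So the derivative has constant sign and magnitude at least $c_2/\sqrt n$, for an absolute constant $c_2>0$. At least one of the two signs of $(J_{ij})_{ab}$ therefore gives $|c_{ij}|\ge c_2/\sqrt n$. Call such a pair \emph{large}. Eligible pairs are large independently, each with probability at least $1/2$.

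Say that $A$ \emph{fails} if it has at least $k/2$ eligible qubits but fewer than $k^2/40$ large eligible pairs. With $k/2$ eligible qubits there are at least $k^2/10$ eligible pairs. Hoeffding's inequality then bounds the conditional probability of failure by $e^{-k^2/80}$. Whether $A$ fails is determined by $J$ on $S\cup A$, which is part of the conditioning for every later block. Hence
\[
\Pr[\text{at least $q/4$ blocks fail}]\le2^qe^{-qk^2/320}\le2^ne^{-nk/12800}.
\]

Restrict the labels to an $n^{-2}$-net of the sphere, of size $O(n^4)$. There are $e^{O(n\log n)}$ such records, counting all $k$. If $C_1$ is large enough, a union bound gives a $J$ with $\|J\|\le C_0\sqrt n$ for which each of them has fewer than $q/4$ failing blocks.

Finally, round an arbitrary record to the net. This changes each posterior density by a factor $1+O(1/n)$, and each $c_{ij}$ by $O(1/n)$. Every qubit with $\E_S|g_i|^2\le K$ becomes eligible. So a calm block whose rounded version does not fail has at least $k^2/40$ pairs with $|c_{ij}|\ge c_2/(2\sqrt n)$. Take $c_1=c_2^2/160$.
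\end{proof}

\subsection{The Lower Bound}

Fix $J$ as in Lemma~\ref{lem:J}, and let $\sqrt n\le R\le cn/\log n$ for a sufficiently small constant $c$.

\begin{proposition}\label{prop:bc}
For every $R$-round strategy, the outcome distributions $Q^0,Q^1$ under $U^0,U^1$ satisfy $\BC(Q^0,Q^1)\le e^{-\Omega(n/R)}$.
\end{proposition}
\begin{proof}
Put $k=\lfloor n/100R\rfloor$, so that $C_1\log n\le k\le\sqrt n$. Split each round into blocks of size $k$ and a remainder of size less than $k$. The remainders contain at most $n/100$ qubits in total. Stop the strategy after its first $q=\lfloor n/20k\rfloor$ blocks, when at most $n/10$ qubits have been measured. The outcomes and probes form a $k$-record. Let $P^0,P^1$ be the distributions of this truncated transcript under $\rho^0,\rho^1$. Merging outcomes and applying Lemma~\ref{lem:pure} gives
\[
\BC(Q^0,Q^1)\le2\BC(P^0,P^1).
\]

We first show that most blocks are calm under $P^1$. If $A$ is not calm, then $\E_S|g_A|^2>Kk/2$. By~\eqref{eq:logconcave}, $\E_S|g_A|\ge\sqrt{Kk/2-2}\ge0.7\sqrt{Kk}$, and hence $\Pr_S[|g_A|^2\le Kk/4]\le e^{-k}$. Also $|g|^2\le20n$ except with probability $e^{-n}$, by a chi-square tail bound. So, except with probability $qe^{-k}+e^{-n}$, at most $80n/(Kk)\le q/4$ blocks are not calm.

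Call a block \emph{informative} if $\sum_{i<j}c_{ij}^2\ge c_1k^2/n$. Let $\mathcal E$ be the set of transcripts with at least $q/2$ informative blocks. By Lemma~\ref{lem:J}, $P^1(\mathcal E^c)\le qe^{-k}+e^{-n}$.

Whether a block is informative is determined before it is measured. By Lemma~\ref{lem:block}, its conditional outcome distributions then have $\BC\le1-h$, where $h=\Omega(k^2/n)$. For every other block and every remainder, $\BC\le1$. Induction along the transcript therefore gives
\[
\sum_x\sqrt{P^0(x)P^1(x)}\;(1-h)^{-\#\{\text{informative blocks of }x\}}\le1 .
\]
Using this on $\mathcal E$ and Cauchy--Schwarz on $\mathcal E^c$, we obtain
\[
\BC(P^0,P^1)\le(1-h)^{q/2}+\sqrt{qe^{-k}+e^{-n}}\le e^{-\Omega(k)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\beta=e^{-\Omega(n/R)}\le1/2$ be the bound in Proposition~\ref{prop:bc}. Fix an $R$-round strategy with effects $E_\ell$. Put $z(\ell)=\operatorname{Re}\bra{U^0}E_\ell\ket{U^1}$ and $\overline Q=(Q^0+Q^1)/2$. By Cauchy--Schwarz, $\sum_\ell|z(\ell)|\le\beta$. In particular $\omega=\sum_\ell z(\ell)\le\beta$.

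The outcome distribution of $\psi_\pm$ is $(\overline Q\pm z)/(1\pm\omega)$. Its $\ell_1$ distance from $\overline Q$ is at most $2\beta/(1-\beta)\le4\beta$. So the outcome distributions of $\psi_+$ and $\psi_-$ have total variation distance at most $4\beta$. By averaging, the same holds for randomized strategies.

Take $\psi=\psi_+$ and $\rho=(1-\epsilon)\op{\psi_+}{\psi_+}+\epsilon\op{\psi_-}{\psi_-}$, which has fidelity $1-\epsilon$. Replace the copies of $\psi$ by copies of $\rho$ one at a time. In each replacement, all other copies can be simulated by private randomness. So the acceptance probability changes by at most $4\epsilon\beta$, even if the algorithm is adaptive across copies. The total change must be at least $1/3$. Thus at least $1/(12\epsilon\beta)=2^{\Omega(n/R)}/\epsilon$ copies are needed.
\end{proof}

\end{document}
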